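\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Exact Consistency Conditions for the Mean Absolute\\ Percentage Error with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with Empirical Risk Minimization under the Mean Absolute
Percentage Error (MAPE) when the data form a stationary $\beta$-mixing series
and the target $Y$ may approach zero. For every mixing rate and every integrable
tail of $1/|Y|$, we find the necessary and sufficient growth conditions on the
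model classes for consistency, both in probability and almost surely. In
particular, the consistency theorem of de Myttenaere et al.\ for independent
data holds unchanged as soon as $\beta(k)=O(1/k)$.
\end{abstract}

\section{Introduction}
Consider a regression problem described by a random pair $Z=(X,Y)$ in
$\R^p\times\R$, in which errors are measured relative to the size of the target.
The loss of a model $g$ and its Mean Absolute Percentage Error (MAPE) are
\[
l_g(x,y)=\frac{|g(x)-y|}{|y|},\qquad L(g)=\E\, l_g(X,Y).
\]
We write $L^*$ for the infimum of $L$ over all measurable functions. Empirical
Risk Minimization (ERM) picks, in a class $G_n$, a model $\widehat g_n$ with the
smallest average loss on $n$ observations. De Myttenaere, Golden, Le Grand and
Rossi \cite{mape15,mape16} proved that $L(\widehat g_n)\to L^*$ almost surely if
the observations are independent, $|Y|\geq\lambda>0$, the classes increase to a
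dense set, and
\begin{equation}\label{eq:old}
v_nB_n^2\log B_n=o(n).
\end{equation}
Here $B_n$ bounds the models of $G_n$ and $v_n$ is the Vapnik-Chervonenkis
dimension (VC-dim) of their losses. They asked whether a truncated estimator
could do without the lower bound on $|Y|$.

The MAPE is widely used in forecasting, where the observations are dependent.
We remove both independence and the lower bound, and we determine exactly what
must replace \eqref{eq:old}. Let $q(u)$ be the lag at which the bound on the
$\beta$-mixing coefficients falls to $u$, and let $Q$ bound the upper quantiles
of $1/|Y|$. Then ERM is consistent in probability, for all such processes and all
classes with parameters $v_n$ and $B_n$, if and only if
\[
B_n\int_0^1Q(u)\min\Big(1,\frac{v_n\,q(u)}{n\,u}\Big)du\longrightarrow0 .
\]
Almost sure consistency requires exactly one more condition, which is automatic
when $v_n\geq\log n$. The mixing rate need not be summable or regular.

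Sufficient conditions for learning from mixing data have a long history, see
e.g.\ \cite{yu,meir,shs}. More recent work bounds empirical processes through
bracketing entropy, including for non-summable coefficients \cite{deb}, and gives
sharp rates for the squared loss after a burn-in period \cite{ziemann}. We know
of no earlier necessary and sufficient growth condition for dependent data.
Integrals that combine a quantile function with an inverse mixing rate go back
to the central limit theorem of Doukhan, Massart and Rio \cite{dmr}, where the
relevant one is $\int qQ^2$.

Section~\ref{sec:setting} fixes the assumptions. Section~\ref{sec:practical}
states the growth conditions and computes them in usual cases.
Section~\ref{sec:theory} builds the tools and ends with the main result,
Theorem~\ref{thm:main}.

\section{General setting}\label{sec:setting}
The data $Z_1,\dots,Z_n$ are taken from a strictly stationary process
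$Z_t=(X_t,Y_t)$, $t\in\mathbb Z$. We denote by $P$ the law of $Z_0$, by $P_n$ the
empirical measure, and by $Pf$ and $P_nf$ the corresponding integrals. Let
$\F_t=\sigma(Z_u,\,u\leq t)$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The
$\beta$-mixing coefficients are
\[
\beta(k)=\E\,\big\|\PP\big((Z_t)_{t\geq k}\in\cdot\mid\F_0\big)
-\PP\big((Z_t)_{t\geq k}\in\cdot\big)\big\|,\qquad k\geq1 .
\]
Throughout the paper we fix numbers $1=b_0\geq b_1\geq\cdots$ tending to $0$, and
a nonincreasing integrable function $Q:(0,1)\to(0,\infty)$. We also fix integers
$v_n\geq3$ and reals $B_n\geq1$, both nondecreasing and unbounded. Let $\pi(s)$
be the length of the interval $\{u:Q(u)>s\}$.

A process is \emph{admissible} if
\[
\beta(k)\leq b_k\quad(k\geq1),\qquad \PP(1/|Y|>s)\leq\pi(s)\quad(s\geq0).
\]
It is then ergodic and $\E(1/|Y|)<\infty$. Conversely, every $\beta$-mixing
process with $\E(1/|Y|)<\infty$ is admissible for some $b$ and $Q$. The setting
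of \cite{mape15} is $b_1=0$ and $Q\equiv1/\lambda$.

A sequence $(G_n)$ of classes of models is \emph{admissible} if:
\begin{enumerate}
\item[(i)] $\|g\|_\infty\leq B_n$ for all $g\in G_n$;
\item[(ii)] the sets $\{(x,y,t):t\leq l_g(x,y)\}$, $g\in G_n$, form a class of
VC-dim at most $v_n$;
\item[(iii)] the models that belong to all but finitely many $G_n$ approximate
every element of $L^1(\mu)$, for every probability measure $\mu$ on $\R^p$.
\end{enumerate}
For increasing classes, (iii) says that their union is dense. An ERM estimator
is any $\widehat g_n\in G_n$ that minimizes $P_nl_g$, possibly up to a
deterministic error tending to $0$. As usual, the classes are assumed regular
enough for the estimator and the suprema below to be measurable. Countable
classes qualify.

\section{Practical issues}\label{sec:practical}
\subsection{Choosing the classes}
Dependence does not affect the optimization, which remains a weighted median
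regression \cite{mape15}. It does affect how fast $v_n$ and $B_n$ may grow. For
$0<u\leq1$ and $x>0$, put
\begin{gather*}
q(u)=\#\{k\geq0:b_k>u\},\qquad \kappa(x)=\min_{k\geq0}\max(b_k,kx),\qquad
R(u)=\int_0^uQ,\\
\Gamma(x)=\int_0^1Q(u)\min\Big(1,\frac{x\,q(u)}{u}\Big)du .
\end{gather*}
The conditions of Theorem~\ref{thm:main} are
\begin{align}
B_n\,\Gamma(v_n/n)&\longrightarrow0,\tag{W}\label{eq:W}\\
B_n\,R\big(\kappa(n^{-1}\log n)\big)&\longrightarrow0.\tag{S}\label{eq:S}
\end{align}
Since $q(u)$ is the least $k$ with $b_k\leq u$, we have
\begin{equation}\label{eq:kappa}
x\,q(u)\geq\kappa(x)\ \text{ if }u<\kappa(x),\qquad
x\,q(u)\leq\kappa(x)\ \text{ if }u\geq\kappa(x),
\end{equation}
and therefore
\begin{equation}\label{eq:split}
\Gamma(x)=R(\kappa(x))+x\int_{\kappa(x)}^1\frac{Q(u)q(u)}{u}\,du .
\end{equation}
Each function $F$ among $\kappa$, $R$ and $\Gamma$ is nondecreasing, tends to $0$
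at $0$, and satisfies $F(cx)\geq cF(x)$ for $0<c\leq1$. By \eqref{eq:split},
\eqref{eq:W} implies \eqref{eq:S} when $v_n\geq\log n$. It always implies
$v_n=o(n)$, because $\Gamma(x)\geq R(1)\min(1,x)$.

Given $b$, $Q$ and $v_n=o(n)$, both conditions hold if $B_n$ grows slowly enough.
Some knowledge of the mixing rate is unavoidable, however. For any given $(B_n)$,
the rate $b_k=1/B_k$ gives $\kappa(v_n/n)\geq1/B_n$, so that \eqref{eq:W} fails
even for constant $Q$.

\subsection{Examples of typical conditions}
In usual cases \eqref{eq:W} takes the form $v_n\varphi(B_n)=o(n)$, with $\varphi$
given in Table~\ref{tab}. The entries follow from \eqref{eq:split}. As $x\to0$,
for $Q(u)=u^{-1/s}$ it gives $\Gamma(x)\asymp\kappa(x)^{1-1/s}$. For constant $Q$
it gives $\Gamma(x)\asymp\kappa(x)\log(1/x)$ in the first two rows and
$\Gamma(x)\asymp\kappa(x)$ in the last two. Constant factors in $b_k$ do not
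change the entries.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
$b_k$, $k\geq1$ & order of $\kappa(x)$ & $|Y|\geq\lambda$ & $Q(u)=u^{-1/s}$\\\hline
$0$ & $x$ & $B\log B$ & $B^{s'}$\\
$\exp(-k^\gamma)$ & $x(\log\frac1x)^{1/\gamma}$ & $B(\log B)^{1+1/\gamma}$ & $B^{s'}(\log B)^{1/\gamma}$\\
$k^{-a}$ & $x^{a/(a+1)}$ & $B^{1+1/a}$ & $B^{s'(1+1/a)}$\\
$\log(k+1)/k$ & $(x\log\frac1x)^{1/2}$ & $B^2\log B$ & $B^{2s'}\log B$\\\hline
\end{tabular}
\caption{The last two columns give $\varphi(B)$. Here $a,\gamma>0$, $s>1$ and
$s'=s/(s-1)$.}\label{tab}
\end{table}

When $|Y|\geq\lambda$, the last row shows that \eqref{eq:old} is the exact
condition for consistency in probability at the non-summable rate $\log k/k$. If
$b_k=O(1/k)$, both of our conditions follow from $(v_n+\log n)B_n^2=o(n)$. This
in turn follows from \eqref{eq:old}, by treating $B_n\leq n^{1/4}$ and
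$B_n>n^{1/4}$ separately. The almost sure theorem of \cite{mape15} thus extends
to all these processes with no change in its other hypotheses.

\section{Theoretical issues}\label{sec:theory}
The proof in \cite{mape15} controls $|P_nl_g-Pl_g|$ uniformly over $G_n$. We need
such a control only for losses truncated at a fixed level. For large losses, it
is enough that the sample does not underestimate their frequency by more than a
constant factor. This one-sided view is that of $\epsilon$-nets \cite{hw} and of
\cite{mendelson}.

The classical reduction to independent blocks \cite{yu} is too coarse here, for
two reasons. It counts a whole block as one observation, which loses a logarithm
at polynomial rates. Its coupling errors also need not be summable in $n$. We
handle the first point by sorting the points of $\R^p\times\R$ according to how
strongly they influence the future (Lemma~\ref{lem:blocks}), and the second by
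coupling at two scales (Proposition~\ref{prop:net}). A percolation argument then
shows that nothing has been lost (Lemma~\ref{lem:missed}).

\subsection{Coupling}
We use Berbee's lemma \cite{berbee} (see also \cite[Chapter 5]{rio}) in the
following form. Let $W$ take values in a Polish space, let $\mathcal A$ be a
$\sigma$-field, and let $U$ be uniform on $[0,1]$ and independent of
$(\mathcal A,W)$. There is an $\mathcal A\vee\sigma(W,U)$-measurable variable
$W^*$, distributed as $W$ and independent of $\mathcal A$, such that
\begin{equation}\label{eq:berbee}
\PP(W^*\neq W\mid\mathcal A)=\|\PP(W\in\cdot\mid\mathcal A)-\PP(W\in\cdot)\|.
\end{equation}
We enlarge the probability space with independent uniform variables when needed.

\subsection{Covering numbers}
Take $M$ independent copies of the block $(Z_1,\dots,Z_r)$. Let
$\xi_1,\dots,\xi_M$ be their empirical measures and let $\bar\xi$ be the average
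of the $\xi_i$. The next lemma is a local version of the relative deviation
bounds of \cite{haussler92}. It relies on Haussler's bound \cite{haussler95}: for
a probability measure $\mu$ and $0<\delta\leq1$, a class of VC-dim at most
$v\geq1$ is covered by $e(v+1)(2e/\delta)^v\leq(e^4/\delta)^v$ balls of radius
$\delta$ for the distance $\mu(C\triangle C')$.

\begin{lemma}\label{lem:cover}
Let $\C$ be a class of subsets of a set $S$, of VC-dim at most $v\geq1$. Let
$0<\tau\leq M\nu$ and $\theta\geq\max(P(S),v/M,\nu)$. With probability at least
$1-2(e^8\theta/\nu)^ve^{-M\nu/\tau}$,
\[
\E\min(\xi_1(C),\tau)\leq8\bar\xi(C)+16\nu\qquad\text{for all }C\in\C .
\]
\end{lemma}

\begin{proof}
Let $m(C)=\E\min(\xi_1(C),\tau)$ and
$\widehat m(C)=M^{-1}\sum_i\min(\xi_i(C),\tau)\leq\bar\xi(C)$. Primes refer to a
second, independent sample of $M$ blocks. If $m(C)>16\nu$, Chebyshev's inequality
gives $\PP(\widehat m'(C)<m(C)/2)\leq4\tau/(Mm(C))\leq1/4$. The probability of
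failure is therefore at most twice the probability that
$\widehat m'(C)-4\widehat m(C)>8\nu$ for some $C$.

Let $H=(\bar\xi+\bar\xi')(S)$. Cover $\C$ by at most $(e^4(1+H/\nu))^v$ balls of
radius $\nu$ for the distance $(\bar\xi+\bar\xi')(C\triangle C')$. On the event
above, some center satisfies $\widehat m'-4\widehat m>4\nu$. Now exchange $\xi_i$
and $\xi_i'$ independently with probability $1/2$, which changes neither the
joint law nor the cover. For a given center, let $x,y\in[0,\tau]$ be the two
truncated values at index $i$. Their contribution to
$M(\widehat m'-4\widehat m)$ is $\zeta=-\frac32(x+y)\pm\frac52(x-y)$. Averaging
over the sign,
\[
\E\,e^{\zeta/(4\tau)}\leq
\exp\Big(-\frac{3(x+y)}{8\tau}+\frac{25(x-y)^2}{128\tau^2}\Big)\leq1 .
\]
Each center thus exceeds $4\nu$ with conditional probability at most
$e^{-M\nu/\tau}$.

It remains to average the size of the cover. We have
$1+H/\nu\leq(\theta/\nu)e^{H/\theta}$. Moreover, $MH$ is a sum of $2M$
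independent variables in $[0,1]$, each of mean $P(S)$. As $v/(M\theta)\leq1$,
\[
\E\,e^{vH/\theta}\leq\exp\big(2MP(S)(e^{v/(M\theta)}-1)\big)\leq e^{4v}.\qedhere
\]
\end{proof}

\subsection{Uniform laws of large numbers}
In this subsection the process is any admissible process.

\subsubsection{A two-sided law}
The following argument is that of Nobel and Dembo \cite{nd}, applied to growing
classes.

\begin{lemma}\label{lem:ulln}
If $\C_n$ has VC-dim at most $v_n=o(n)$, then
$\sup_{C\in\C_n}|P_n(C)-P(C)|\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $k\geq1$ and take i.i.d.\ uniform variables $U_t$, independent of the
process. Apply Berbee's lemma to $Z_0$, $\F_{-k}$ and $U_0$, and shift the
construction in time. The resulting $Z_t^*$ is independent of
$(Z_u,U_u)_{u\leq t-k}$, so $(Z_t^*)$ is i.i.d.\ along each residue class modulo
$k$. For $N$ independent observations, with $N>2v_n$, a uniform deviation larger
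than $\delta$ has probability at most $8(eN/v_n)^{v_n}e^{-N\delta^2/32}$
\cite[Chapters 12 and 13]{dgl}. This is summable in $n$ when $N\sim n/k$, so the
claim holds for $(Z_t^*)$. By the ergodic theorem, the frequency of
$Z_t^*\neq Z_t$ converges to a constant which is at most $b_k$. Let $k\to\infty$.
\end{proof}

\subsubsection{A one-sided law for independent blocks}

\begin{lemma}\label{lem:blocks}
There is an absolute constant $K_0$ with the following property. Let $\C$ have
VC-dim at most $v\geq1$, and let its members be subsets of a set $T$ with
$P(T)\leq\rho$. Suppose that $\eta>0$ satisfies
\begin{equation}\label{eq:eta}
\eta\geq\frac vM\Big(1+\frac1r\sum_{k=0}^{r-1}c_k\Big),\qquad\text{where }
c_k=\log_+\frac{\min(b_k,\rho)}{\eta}.
\end{equation}
Then, with probability at least $1-e^{-M\eta}$, we have
$P(C)\leq K_0(\bar\xi(C)+\eta)$ for all $C\in\C$.
\end{lemma}

\begin{proof}
The claim is trivial when $\eta$ exceeds an absolute constant. We may thus assume
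$\eta\leq1/e$ and $256\,\eta\log^2(1/\eta)\leq1$.

Following Viennet \cite{viennet}, we bound variances by means of a weight
function. Put $\beta_0(z)=1$ and
$\beta_k(z)=\|\PP(Z_k\in\cdot\mid Z_0=z)-P\|$, so that $P\beta_k\leq b_k$. Let
$\sigma=r^{-1}\sum_{k<r}\beta_k\leq1$. The covariance of $\I_C(Z_0)$ and
$\I_C(Z_k)$ is at most $\int_C\beta_k\,dP$. Hence, for every set $C$,
\begin{equation}\label{eq:var}
\E\,\xi_1(C)^2\leq P(C)^2+2\int_C\sigma\,dP .
\end{equation}

Fix an integer $J\geq0$ and partition $T$ into the layers
\[
S_j=T\cap\{2^{-j-1}<\sigma\leq2^{-j}\}\quad(0\leq j<J),\qquad
S_J=T\cap\{\sigma\leq2^{-J}\}.
\]
For $j<J$, let $k_j=\lfloor r2^{-j-2}\rfloor$. On $S_j$ we have
$r^{-1}\sum_{k_j\leq k<r}\beta_k>2^{-j-2}$, so Markov's inequality gives
$P(S_j)\leq2^{j+2}b_{k_j}$. Put $a_j=c_{k_j}$ for $j<J$ and $a_J=\log(1/\eta)$.
Since also $P(S_j)\leq\min(\rho,1)$, we get
\[
P(S_j)\leq2^{j+2}\eta\,e^{a_j}\qquad(0\leq j\leq J).
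\]
The sequence $(c_k)$ is nonincreasing, so \eqref{eq:eta} yields
\begin{equation}\label{eq:sum}
\sum_{j<J}2^{-j}a_j\leq8\sum_{j<J}\int_{2^{-j-3}}^{2^{-j-2}}c_{\lfloor rs\rfloor}\,ds
\leq\frac8r\sum_{k<r}c_k\leq\frac{8M\eta}{v}.
\end{equation}

Apply Lemma~\ref{lem:cover} to the sets $C\cap S_j$, with
\[
\tau_j=2^{-j},\qquad \nu_j=2^{-j}\Big(20(j+1)\eta+\frac{va_j}{M}\Big),\qquad
\theta_j=2^{2j+2}e^{a_j}\nu_j .
\]
Its hypotheses hold because $M\eta\geq v\geq1$ and $\nu_j\geq2^{-j}\eta$. The
probability of failure in layer $j$ is at most
\[
2\exp\big(10(j+1)v+va_j-20(j+1)M\eta-va_j\big)\leq2e^{-10(j+1)M\eta}.
\]
If $P(C)\leq2^{-J}$, then \eqref{eq:var} gives
$\E\,\xi_1(C\cap S_j)^2\leq3\tau_jP(C\cap S_j)$. As
$\min(x,\tau)\geq x-x^2/(4\tau)$, it follows that
$\E\min(\xi_1(C\cap S_j),\tau_j)\geq P(C\cap S_j)/4$. We sum over $j$ and use
\eqref{eq:sum}. With probability at least $1-3e^{-10M\eta}$, every $C\in\C$ with
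$P(C)\leq2^{-J}$ satisfies
\begin{equation}\label{eq:J}
P(C)\leq32\,\bar\xi(C)+64\,\eta\big(88+2^{-J}\log(1/\eta)\big).
\end{equation}

We use \eqref{eq:J} twice. First take $J$ with
$\log(1/\eta)\leq2^J<2\log(1/\eta)$. This proves the claim for the sets with
$P(C)\leq1/(2\log(1/\eta))$. For the other sets take $J=0$. The term
$64\,\eta\log(1/\eta)$ is then at most $P(C)/2$ and is absorbed by the left-hand
side. The total probability of failure is at most $6e^{-10M\eta}\leq e^{-M\eta}$.
\end{proof}

\subsubsection{A one-sided law for the dependent sample}
We now return to the actual data. The idea of counting coupling errors with the
ergodic theorem appears in \cite{nd,ms}. It only makes their frequency a small
constant, whereas the sets of interest have vanishing probability, and this is
why two scales are needed. Put
\[
\Psi_n(\rho)=\int_0^\rho\min\Big(1,\frac{v_nq(u)}{nu}\Big)du .
\]

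\begin{proposition}\label{prop:net}
Let $w_n\geq v_n$ be integers with $w_n=o(n)$, and let
$\epsilon_n=\kappa(w_n/n)$. For $n,i\geq1$, let $\C_{n,i}$ be a class of VC-dim
at most $v_n$ whose members lie in a common set of probability at most
$\rho_{n,i}\leq1$. Let $E_n$ be the event that
\[
P(C)\leq K\big(P_n(C)+i\epsilon_n+\Psi_n(\rho_{n,i})\big)
\qquad\text{for all }i\geq1\text{ and }C\in\C_{n,i}.
\]
For a suitable absolute constant $K$, there is an almost surely finite random
variable $n_0$ such that $\PP(E_n^c\cap\{n\geq n_0\})\leq4e^{-w_n/128}$ for all
large $n$.
\end{proposition}

\begin{proof}
Choose $k_0$ with $b_{k_0}<1/64$, and let
\[
\Delta_t=\big\|\PP\big((Z_u)_{u\geq t+k_0}\in\cdot\mid\F_t\big)
-\PP\big((Z_u)_{u\geq t+k_0}\in\cdot\big)\big\| .
\]
This is a stationary ergodic sequence with mean $\beta(k_0)$. Hence there is an
almost surely finite $n_0$ such that $\sum_{t=1}^n\Delta_t\leq n/64$ for
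$n\geq n_0$.

Fix a large $n$ and drop it from the notation. Let $r=q(\epsilon)\geq1$. Then
$b_r\leq\epsilon$, and $rw\leq n\epsilon$ by \eqref{eq:kappa}. Put
$m=\lfloor n/(4rw)\rfloor$ and $d=2rm$. Since $\epsilon_n\to0$, we may assume
$m\geq k_0$, and then $n/4\leq wd\leq n/2$.

\emph{Coarse scale.} For $1\leq j\leq w$, let $s_j=2(j-1)d$ and call
$W_j=(Z_t)_{s_j+d<t\leq s_j+2d}$ the $j$th group. Apply Berbee's lemma
successively to $W_j$, with a new uniform variable $U_j$ and with
$\mathcal A_j=\F_{s_j}\vee\sigma(U_1,\dots,U_{j-1})$. This gives i.i.d.\ groups
$W_j^*$. Let $\chi_j=\I_{W_j^*\neq W_j}$, and let $\bar\Delta_j$ be the average
of $\Delta_t$ over $s_j<t\leq s_j+d/2$. For these $t$, the group $W_j$ starts
after time $t+k_0$. By \eqref{eq:berbee} and convexity of the norm,
$\E(\chi_j\mid\mathcal A_j)\leq\E(\bar\Delta_j\mid\mathcal A_j)$.

The variables $\chi_j-\bar\Delta_j$ are thus supermartingale differences in
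$[-1,1]$. By the Azuma-Hoeffding inequality, their sum exceeds $w/8$ with
probability at most $e^{-w/128}$. For $n\geq n_0$ we have
$\sum_j\bar\Delta_j\leq(2/d)(n/64)\leq w/8$. Outside the exceptional event, at
most $w/4$ groups have then been modified.

\emph{Fine scale.} Cut each $W_j^*$ into $2m$ blocks of length $r$ and keep every
other one. Using Berbee's lemma independently within each group, replace the $m$
blocks kept by independent copies. Each block is modified with probability at
most $b_r\leq\epsilon$, and the $wm$ new blocks are i.i.d. By Markov's
inequality, a group has more than $8\epsilon m$ modified blocks with probability
at most $1/8$. By Hoeffding's inequality, this happens in at most $w/4$ groups,
except with probability $e^{-w/32}$.

\emph{Union bound.} Fix a set $I$ of at least $w/2$ groups. Let $\bar\xi_I$ be
the average of the empirical measures of its $M=|I|m\geq n/(16r)$ new blocks. We
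have $v/M\leq16\epsilon$. Moreover, $vq(u)\leq nu$ for $u\geq\epsilon$, so that
\[
\frac v{Mr}\sum_{k\geq0}\log_+\frac{\min(b_k,\rho)}{\epsilon}
\leq\frac{16v}n\int_0^\rho\I_{u\geq\epsilon}\,\frac{q(u)}u\,du\leq16\,\Psi(\rho).
\]
Hence $\eta_i=32(i\epsilon+\Psi(\rho_i))$ satisfies \eqref{eq:eta} for the class
$\C_i$, and $M\eta_i\geq2iw$. By Lemma~\ref{lem:blocks}, the inequality
$P(C)\leq K_0(\bar\xi_I(C)+\eta_i)$ holds simultaneously for all such $I$, all
$i$ and all $C\in\C_i$, except with probability
$2^w\sum_{i\geq1}e^{-2iw}\leq2e^{-w}$.

Finally, suppose that $n\geq n_0$ and that none of the three exceptional events
occurs. Let $I$ consist of the groups that were unchanged at the coarse scale and
had at most $8\epsilon m$ blocks modified at the fine scale. Then $|I|\geq w/2$.
Their unmodified blocks are disjoint parts of the original sample, so
\[
\bar\xi_I(C)\leq\frac{nP_n(C)}{Mr}+8\epsilon\leq16P_n(C)+8\epsilon .
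\]
The event $E_n$ therefore occurs, with $K=40K_0$.
\end{proof}

\subsection{VC-dimension and missed sets}\label{sec:missed}
We now build a process on which these bounds are attained. As in the examples of
\cite{dmr}, rare values are held for a long time. Let $h(u)=q(2u)$ for $u<1/2$
and $h(u)=1$ otherwise. Take a Poisson process on $\mathbb Z\times(0,\infty)$
with intensity $du/h(u)$ on each line. A point $(t,u)$ has \emph{mark} $u$ and is
\emph{active} at times $t,\dots,t+h(u)-1$. Let $X_t$ be the smallest mark active
at time $t$, and put
\[
Y_t=f^*(X_t),\qquad f^*(x)=1/Q(1-e^{-x}).
\]
We set $f^*=1$ on $(-\infty,0]$. If $p>1$, the other coordinates of $X_t$ are
zero, and $f^*$ and the sets below depend on the first coordinate only.

This process is stationary and has $L^*=0$. The marks active at a given time form
a Poisson process of unit intensity. Thus $1-e^{-X_t}$ is uniform and
$\PP(1/Y>s)=\pi(s)$. For $k\geq1$, the mean number of points $(t,u)$ with
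$t\leq0$ that are still active at time $k$ is
\[
\int_0^\infty\frac{(h(u)-k)_+}{h(u)}\,du\leq\int_0^\infty\I_{h(u)>k}\,du=\frac{b_k}2 .
\]
Replacing all points with $t\leq0$ by an independent copy makes $(Z_t)_{t\geq k}$
independent of $\F_0$, and modifies it with probability at most $b_k$. Hence
$\beta(k)\leq b_k$ and the process is admissible.

\begin{lemma}\label{lem:missed}
Let $D,N\geq1$ be integers, $x=D/N$ and $\epsilon=\kappa(x)$. There are two
finite families $\mathcal D_1,\mathcal D_2$ of subsets of $(0,1/16)$, of VC-dim
at most $D$, with $|\mathcal D_1|\leq2^D$ and
\[
\int_CQ\geq\frac{R(\epsilon)}{32}\quad(C\in\mathcal D_1),\qquad
\int_CQ\geq\frac x{64}\int_\epsilon^1\frac{Q(u)q(u)}u\,du\quad(C\in\mathcal D_2).
\]
For each family, with probability at least $3/4$, some member contains none of
$X_1,\dots,X_N$.
\end{lemma}

\begin{proof}
The marks of the points active at some time in $\{1,\dots,N\}$ form a Poisson
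process of intensity at most $1+N/h(u)$. Call an interval \emph{empty} if it
contains none of these marks. An empty interval contains none of
$X_1,\dots,X_N$.

Cut $(0,\epsilon/16)$ into $D$ intervals on which $Q$ has equal integrals, and
let $\mathcal D_1$ consist of the unions of at least $D/2$ of them. Each member
has $\int_CQ\geq R(\epsilon/16)/2\geq R(\epsilon)/32$. On $(0,\epsilon/16)$ we
have $h\geq\epsilon/x$ by \eqref{eq:kappa}, so the mean number of marks there is
at most $(1+D)/16\leq D/8$. By Markov's inequality, at least half of the
intervals are empty with probability at least $3/4$.

If $\epsilon=1$, take $\mathcal D_2=\{\emptyset\}$. Otherwise let
$u_i=2^i\epsilon$ for $0\leq i\leq i^*$, where $i^*$ is the last index with
$u_i<1$. Since $xq(u_i)\leq\epsilon$, the interval $(u_i/32,u_i/16)$ contains
$D2^i$ disjoint intervals of length $q(u_i)/(32N)$. Use them as the nodes of
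depth $i$ of $D$ complete binary trees. A member of $\mathcal D_2$ is obtained by
choosing at least $D/2$ trees, choosing one path from the root to a leaf in each
of them, and taking the union of the nodes on these paths.

Two points of the same tree cannot be shattered. Indeed, either no path contains
both, or every path containing the deeper one contains the other. The VC-dim is
therefore at most $D$. Since $Qq$ is nonincreasing, each member satisfies
\[
\int_CQ\geq\frac D2\sum_{i=0}^{i^*}\frac{q(u_i)Q(u_i)}{32N}
\geq\frac x{64}\int_\epsilon^1\frac{Q(u)q(u)}u\,du .
\]
On a node of depth $i$ we have $h\geq q(u_i)$, so its mean number of marks is at
most $1/32+1/32$. The nodes are thus empty independently, each with probability
at least $15/16$. As $\frac{15}{16}(1-8^{-2})\geq\frac78$, induction on the
height shows that a tree has an empty path from the root to a leaf with
probability at least $7/8$. By Markov's inequality, at least half of the trees
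have one with probability at least $3/4$.
\end{proof}

\subsection{Consistency}

\begin{theorem}\label{thm:main}
Let $(b_k)$, $Q$, $(v_n)$ and $(B_n)$ be as in Section~\ref{sec:setting}.
\begin{enumerate}
\item If \eqref{eq:W} holds, then $L(\widehat g_n)\to L^*$ in probability for
every admissible process, every admissible sequence of classes and every ERM
estimator. If \eqref{eq:S} also holds, the convergence is almost sure.
\item If \eqref{eq:W} fails, there are an admissible process, an admissible
increasing sequence of finite classes and $c>0$ with the following property. For
infinitely many $n$, with probability at least $3/4$, every minimizer of the
empirical risk has risk at least $L^*+c$.
\item If \eqref{eq:S} fails, there are an admissible process, an admissible
sequence of finite classes and $c>0$ with the following property. With
probability at least $3/4$, there are infinitely many $n$ for which every
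minimizer of the empirical risk has risk at least $L^*+c$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Write $\widehat l=l_{\widehat g_n}$. For $A>0$, let $L_A^*$ be the infimum of
$P\min(l_g,A)$ over all measurable $g$. Note that $L_A^*\leq L^*\leq L(0)=1$.

\emph{Approximation.} The measure $\mu(F)=\E(\I_{X\in F}/|Y|)$ is finite. Every
model with finite risk belongs to $L^1(\mu)$, and
$|L(g)-L(g')|\leq\|g-g'\|_{L^1(\mu)}$. By (iii), models with risk arbitrarily
close to $L^*$ belong to $G_n$ for all large $n$. The ergodic theorem, applied to
a sequence of such models, gives
\begin{equation}\label{eq:approx}
\limsup_nP_n\widehat l\leq L^*\qquad\text{almost surely.}
\end{equation}

\emph{Truncated risks.} We claim that $L_A^*\to L^*$ as $A\to\infty$. For
$z\in[-\infty,\infty]$, let
\[
\phi_A(x,z)=\E\big(\min(|z-Y|/|Y|,A)\mid X=x\big).
\]
For almost every $x$, these functions are continuous in $z$ on a compact space
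and increase with $A$ to the conditional risk $\phi(x,z)$. By compactness,
$\min_z\phi_A(x,z)$ increases to $\inf_z\phi(x,z)$. Monotone convergence gives
$\lim_AL_A^*\geq\E\inf_z\phi(X,z)$. Since $\E(1/|Y|\mid X)<\infty$, the function
$\phi(x,\cdot)$ is continuous on $\R$, and it is infinite at $\pm\infty$.
Choosing the first rational $z$, in a fixed enumeration, at which it is within
$\delta$ of its infimum defines a measurable model. Hence
$\E\inf_z\phi(X,z)\geq L^*$, which proves the claim.

For each fixed $t$, the sets $\{l_g\geq t\}$, $g\in G_n$, have VC-dim at most
$v_n=o(n)$. Moreover, $\min(l_g,A)$ is within $A/N$ of
$(A/N)\sum_{j=1}^N\I_{l_g\geq jA/N}$. Lemma~\ref{lem:ulln} therefore shows that
$\sup_{g\in G_n}|(P_n-P)\min(l_g,A)|\to0$ almost surely, for each $A$. Together
with \eqref{eq:approx}, this gives, almost surely,
\begin{equation}\label{eq:two}
\limsup_nP\min(\widehat l,2A)\leq L^*,\qquad
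\limsup_nP_n(\widehat l-A)_+\leq L^*-L_A^* .
\end{equation}

\emph{Large losses.} Let $w_n$ and $\epsilon_n$ be as in
Proposition~\ref{prop:net}, and take $n$ large enough that $\epsilon_n<1$. Put
$f_g=\min(l_g,1+B_n/|y|)$. Under (i) this is just $l_g$, but the notation will
serve again in Corollary~\ref{cor}. For $t>2$, the sets $\{f_g\geq t\}$,
$g\in G_n$, have VC-dim at most $v_n$ and lie in $\{1/|y|>t/(2B_n)\}$. Let
$t_i=2^{2-i}B_nQ(\epsilon_n)$ for $i\geq1$. For the indices with $t_i>2$, apply
Proposition~\ref{prop:net} with
\[
\C_{n,i}=\{\{f_g\geq t_i\}:g\in G_n\},\qquad\rho_{n,i}=\pi\big(t_i/(2B_n)\big).
\]
Let $A>2$ and write $P(f_g-2A)_+=\int_{2A}^\infty P(f_g\geq t)\,dt$. The values
$t\geq t_1$ contribute at most
\[
2B_n\int_{Q(\epsilon_n)}^\infty\pi(s)\,ds
=2B_n\int_0^1\big(Q(u)-Q(\epsilon_n)\big)_+du\leq2B_nR(\epsilon_n).
\]
If $2A\leq t<t_1$, choose $i$ with $t_i\leq t<2t_i$. Then $t_i>2$, and on $E_n$,
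\[
P(f_g\geq t)\leq K\Big(P_n(f_g\geq t/2)+i\epsilon_n+\Psi_n\big(\pi(t/(4B_n))\big)\Big).
\]
We have $\sum_iit_i\epsilon_n=8B_n\epsilon_nQ(\epsilon_n)\leq8B_nR(\epsilon_n)$.
By Fubini's theorem, $\int_0^\infty\Psi_n(\pi(s))\,ds=\Gamma(v_n/n)$. Integrating
in $t$, we find that on $E_n$, for all $g\in G_n$,
\begin{equation}\label{eq:tail}
P(f_g-2A)_+\leq2K\,P_n(l_g-A)_++\delta_n,
\end{equation}
where $\delta_n=(8K+2)B_nR(\epsilon_n)+4KB_n\Gamma(v_n/n)$.

\emph{Conclusion.} By \eqref{eq:tail}, on $E_n$,
\[
Pf_{\widehat g_n}\leq P\min(\widehat l,2A)+2K\,P_n(\widehat l-A)_++\delta_n .
\]
If $\delta_n\to0$, then by \eqref{eq:two} the upper limit of the right-hand side
is almost surely at most $L^*+2K(L^*-L_A^*)$. This tends to $L^*$ as
$A\to\infty$, and $Pf_{\widehat g_n}=L(\widehat g_n)$ by (i).

Under \eqref{eq:W}, take $w_n=v_n$. Then $\delta_n\to0$ by \eqref{eq:split} and
$\PP(E_n)\to1$, which gives convergence in probability. If \eqref{eq:S} also
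holds, take $w_n=\max(v_n,\lceil256\log n\rceil)$. For $n\geq3$,
\[
R(\epsilon_n)\leq\Gamma(v_n/n)+257\,R\big(\kappa(n^{-1}\log n)\big),
\]
so again $\delta_n\to0$. Since $4e^{-w_n/128}\leq4n^{-2}$, the Borel-Cantelli
lemma shows that almost surely $E_n$ occurs for all large $n$.
\end{proof}

\begin{proof}[Proof of parts 2 and 3]
We use the process of Section~\ref{sec:missed}, for which $L^*=0$. Take a
sequence $\psi_1=0,\psi_2,\dots$ of continuous functions with compact support,
dense among such functions for the uniform norm, in which every term occurs
infinitely often. Multiply $\psi_j$ by $1-1/j$ at the points where it equals
$f^*$. The modified functions are still dense in every $L^1(\mu)$, and they
differ from $f^*$ everywhere. The classes
\[
G_n^0=\{\psi_j:j\leq v_n/3,\ \|\psi_j\|_\infty<B_n\}
\]
increase and satisfy (iii).

For $C\subset(0,1/16)$, let $g_{n,C}$ equal $B_n$ on $C$ and $\min(f^*,B_n)$
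elsewhere. We only consider $n$ so large that $B_nQ(1/16)\geq2$. On $C$ we have
$1/f^*\geq Q$, and the density of $X$ is at least $1/2$. Hence
\begin{equation}\label{eq:bad}
L(g_{n,C})\geq\frac{B_n}4\int_CQ .
\end{equation}
The unique best prediction of $Y_t$ in $[-B_n,B_n]$ is $\min(Y_t,B_n)$, and no
model of $G_n^0$ takes this value at $X_t$. So if $C$ contains none of
$X_1,\dots,X_n$, then $g_{n,C}$ has a strictly smaller empirical risk than every
model of $G_n^0$.

Two facts will give (ii). First, the loss of $g_{n,C}$ at $(x,y)$ depends on $C$
only through $\I_C(x)$, so the VC-dim of these losses is at most that of the sets
$C$. Second, adding one member to a class increases its VC-dim by at most one.

Suppose that \eqref{eq:W} fails, so that $B_n\Gamma(v_n/n)\geq c_0>0$ along a
subsequence $(n_j)$. Apply Lemma~\ref{lem:missed} with $N=n_j$ and
$D=\lfloor v_{n_j}/3\rfloor\geq v_{n_j}/6$. By \eqref{eq:split}, one of the two
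families has $\int_CQ\geq\Gamma(D/N)/128$ for all its members. Let $G_j'$ consist
of the corresponding models $g_{n_j,C}$. By \eqref{eq:bad}, each has risk at
least $c_0/3072$. Thin the subsequence so that $\sum_{i<j}|G_i'|\leq v_{n_j}/3$,
and put
\[
G_n=G_n^0\cup\bigcup_{j:\,n_j\leq n}G_j' .
\]
These classes are finite, increasing and admissible. At $n=n_j$, with probability
at least $3/4$, the sample misses a member of the family, and then no minimizer
belongs to $G_n^0$. This proves part 2.

Suppose that \eqref{eq:S} fails, so that $B_nR(\kappa(n^{-1}\log n))\geq c_0>0$
along a subsequence with $n_{j+1}\geq2n_j$. For $n=n_j$, apply
Lemma~\ref{lem:missed} with $N=2n$ and $D=\lfloor\log_2n\rfloor$, so that
$D/N\geq(\log n)/(4n)$. List the members of $\mathcal D_1$ as
$C_0,\dots,C_{n-1}$, with repetitions if needed. Put
$G_{n+i}=G_{n+i}^0\cup\{g_{n+i,C_i}\}$ for $0\leq i<n$, and $G_k=G_k^0$ for all
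remaining indices $k$. These classes are admissible, and by \eqref{eq:bad} each
added model has risk at least $c_0/512$. With probability at least $3/4$, some
$C_i$ contains none of $X_1,\dots,X_{2n}$, and then $g_{n+i,C_i}$ is the only
minimizer at sample size $n+i$. By Fatou's lemma, this happens for infinitely
many $j$ with probability at least $3/4$.
\end{proof}

The same proof covers an estimator that is truncated after the minimization, as
in \cite[Theorem 10.3]{gkkw}. This answers the question of \cite{mape15} for
every prescribed integrable tail of $1/|Y|$.

\begin{corollary}\label{cor}
Let the process be admissible and let $(G_n)$ satisfy only (ii) and (iii). Let
$\widetilde g_n$ be an ERM estimator $\widehat g_n$ clipped to $[-B_n,B_n]$. Then
$L(\widetilde g_n)\to L^*$ in probability under \eqref{eq:W}, and almost surely
under \eqref{eq:W} and \eqref{eq:S}.
\end{corollary}

\begin{proof}
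Clipping does not increase the loss when $|y|\leq B_n$. In all cases, the loss of
$\widetilde g_n$ is at most $1+B_n/|y|$, and by convexity it is at most
$\max(1,\widehat l)$. Hence
$L(\widetilde g_n)\leq Pf_{\widehat g_n}+\PP(|Y|>B_n)$. The bound on
$Pf_{\widehat g_n}$ in the proof of part 1 did not use (i).
\end{proof}

\section{Conclusion}
ERM under the MAPE needs neither independent data nor a target bounded away from
zero. Dependence, small targets, capacity and the range of the models interact
through the single quantity $B_n\Gamma(v_n/n)$. Its convergence to zero is the
exact condition for consistency in probability, and also for almost sure
consistency when $v_n\geq\log n$. Necessity refers to the worst classes with the
given parameters, so a particular family of models may tolerate faster growth.
Our proof that \eqref{eq:S} is necessary uses classes that are not increasing.
The exact almost sure condition for increasing classes with $v_n=o(\log n)$ is
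not determined here.

\end{document}
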